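\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf 1}

\title{The Exact Price of Conditioning\\ in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate variational inference can be, over all algorithms and all variational families, for a strongly log-concave, log-smooth target with a large condition number $\kappa$. With $N=\kappa^{\theta}$ queries in dimension $d$, the minimax reverse KL divergence is
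\[
\frac d2\log\Bigl(1+\frac{\log\kappa}{\log N}\Bigr)+o(d),
\]
in a range of dimensions that includes $d=(\log\kappa)^c$ for every $c>1$. Thus an error of $\varepsilon$ per coordinate costs $\kappa^{1/(e^{2\varepsilon}-1)+o(1)}$ queries, and the accelerated budget $\sqrt\kappa$ gives an error of $\frac12\log3$ per coordinate. The upper bound holds for every $\kappa$ at a quasi-polynomial cost in $d$. It is attained by smoothed triangular flows, and it rests on a Bourgain-type structure theorem for small noise-stable sets in Gaussian space. For Gaussian variational inference we find the corresponding law for the excess objective: a gap of $\varepsilon d$ costs $\kappa^{e^{-2\varepsilon}+o(1)}$ queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inference (VI) spends a budget of target evaluations to fit a distribution, which is then used with no further access to the target \citep{blei}. For minimizing a strongly convex, smooth function, the cost of ill-conditioning is well understood: momentum reduces it from $\kappa$ to $\sqrt\kappa$. For VI, even the form of the answer has been unclear.

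Park, Jang and Chen \citep{pjc} recently showed that Gaussian variational inference (GVI) cannot be accelerated under curvature bounds alone. In dimension $\Theta((\log\kappa)^2)$, they prove that a small constant objective gap requires $\kappa^{1-o(1)}$ queries. Their target has a steep wall that queries rarely find and that the reverse KL divergence nevertheless penalizes.

Their theorem concerns one family and one accuracy. A practitioner may instead use a richer family, such as a normalizing flow \citep{rezende}, and may accept an error proportional to the dimension. This leads to the underlying question: \emph{given $N$ queries, how close to the target can any variational method get?} We answer it with the exact leading constant.

We prove the following.
\begin{itemize}[leftmargin=2em,itemsep=1pt,topsep=3pt]
\item \textbf{A lower bound for every family.} With $\kappa^\theta$ queries, every method has worst-case reverse KL divergence at least $\frac d2\log(1+1/\theta)-o(d)$ (Theorem~\ref{thm:lower}). In particular, no budget polynomial in $\kappa$ and $d$ gives error $o(d)$.
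\item \textbf{A matching algorithm.} For any $\delta>0$, $\kappa^\theta\exp((\log d)^{O(1)})$ first-order queries give error $\frac d2\log(1+1/\theta)+\delta d$ on every target in the class (Theorem~\ref{thm:upper}). No bound on the variation of the Hessian is needed. The main tool is a structure theorem for arbitrary subsets of Gaussian space (Theorem~\ref{thm:structure}).
\item \textbf{The price of acceleration in GVI.} For $\theta\le1$, the optimal excess objective of GVI with $\kappa^\theta$ queries is $\frac d2\log(1/\theta)+o(d)$. It is attained by fitting on a fixed sample and multiplying the covariance by about $\theta$ (Theorem~\ref{thm:gauss}).
\end{itemize}
All statements concern query complexity. The algorithm for arbitrary families uses unrestricted computation between queries.

\subsection{Related work}

Convergence rates for GVI on log-concave targets are given in \citep{lambert,diao,domke,kim}. For mean-field and radial families, \citep{jiang,radial} optimize over convex sets of transport maps. These guarantees compare the output with the best member of a restricted family. Transport maps can also approximate the target itself \citep{moselhy}, with rates under smoothness assumptions \citep{westermann}. We know of no earlier result that gives the optimal dependence on $\kappa$ over all families.

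Our lower bound builds on \citep{pjc}, from which we take the hidden caps, the mollified distance potential and the comparison of transcripts. We add many caps and a volume argument that applies to arbitrary outputs. That argument descends from the lower bounds for deterministic volume computation \citep{elekes,barany}. Sampling behaves differently: one approximate sample costs $\operatorname{poly}(d,\log\kappa)$ queries \citep{lv}. Lower bounds for sampling appear in \citep{chewi}.

Our upper bound starts from Knothe's map \citep{knothe} and from the concavity of entropy along transport maps \citep{mccann}. Its first phase is low-degree Hermite learning, as in \citep{kos,bk}. Its second phase is modeled on the theorems of Friedgut and Bourgain \citep{friedgut} and Hatami \citep{hatami}, which find structure in Boolean sets of small influence. In Gaussian space, noise-stable sets need not correlate with halfspaces, although they do after a random shift and scaling \citep{mn}. Decompositions of measures into nearly Gaussian or nearly product components were developed in \citep{eldan,austin,els}. Our decomposition is in their spirit. Its components are polynomial images of a Gaussian, and this freedom lets us keep the sharp constant.

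\subsection{Problem setup}

Let $\pi_V=e^{-V}/Z_V$. We normalize the strong convexity constant to one, place the mode at the origin, and set
\[
\mathcal V_d(\kappa):=\{V\in C^\infty(\R^d): I_d\preceq\nabla^2V\preceq\kappa I_d,\ V(0)=0,\ \nabla V(0)=0\}.
\]
Write $H$ for differential entropy and $F_V(q):=\E_qV-H(q)=\KL(q\|\pi_V)-\log Z_V$. Let $F_V^\star$ be the minimum of $F_V$ over Gaussians. Throughout, $\gamma=\mathcal N(0,I_d)$ and $B$ is the closed Euclidean unit ball.

\paragraph{Access model and cost.}
A randomized algorithm makes at most $N$ adaptive queries. It then returns a density $q$ that is a measurable function of the answers and of its random seed. In the lower bounds, a query returns $V$ and all its derivatives at a point. The upper bounds use only $V$ and $\nabla V$. Define
\[
\mathsf R(d,\kappa,N):=\inf\sup_{V\in\mathcal V_d(\kappa)}\E\,\KL(q\|\pi_V),\qquad
\mathsf G(d,\kappa,N):=\inf\sup_{V\in\mathcal V_d(\kappa)}\E[F_V(q)-F_V^\star].
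\]
The first infimum is over all such algorithms. The second is over those with Gaussian output.

\section{The optimal accuracy for a given budget}\label{sec:main}

In this section $\kappa\to\infty$, $d=d(\kappa)$, and $\theta$ is fixed.

\begin{theorem}\label{thm:main}
Suppose $\log\kappa=o(d)$ and $\log\log d=o(\log\log\kappa)$. For every $\theta>0$,
\[
\mathsf R(d,\kappa,\kappa^\theta)=\frac d2\log\Bigl(1+\frac1\theta\Bigr)+o(d).
\]
\end{theorem}

\begin{theorem}\label{thm:gauss}
Suppose $\log\kappa=o(d)$ and $\log d=o(\log\kappa)$. For every $0<\theta\le1$,
\[
\mathsf G(d,\kappa,\kappa^\theta)=\frac d2\log\frac1\theta+o(d).
\]
\end{theorem}

Both ranges contain the dimension used in \citep{pjc}. Table~\ref{tab:rates} restates the results as query complexities. In either range, sampling costs only $\kappa^{o(1)}$ queries.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Task & Queries for error $\varepsilon d$ & Error at $N=\sqrt\kappa$ & Error at $N=\kappa$\\
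\midrule
Any family, KL divergence & $\kappa^{1/(e^{2\varepsilon}-1)+o(1)}$ & $\frac d2\log3$ & $\frac d2\log2$\\[3pt]
GVI, excess objective & $\kappa^{e^{-2\varepsilon}+o(1)}$ & $\frac d2\log2$ & $0$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for fixed $\varepsilon>0$. Errors are stated up to $o(d)$.}
\label{tab:rates}
\end{table}

The two lower bounds are the cases $\lambda=\theta$ and $\lambda=0$ of Theorem~\ref{thm:lower}. The upper bound in Theorem~\ref{thm:main} follows from Theorem~\ref{thm:upper} with a slightly smaller $\theta$, because $\exp((\log d)^C)=\kappa^{o(1)}$ in its range. The upper bound in Theorem~\ref{thm:gauss} is treated in Section~\ref{sec:gauss}.

\section{A query lower bound for every variational family}\label{sec:lb}

\begin{theorem}\label{thm:lower}
Fix $\theta>0$, $\lambda\in[0,\theta]$ and $\delta'>0$. Let $\kappa\to\infty$ with $\log\kappa=o(d)$ and $\log d=o(\log\kappa)$. There is a random $V\in\mathcal V_d(\kappa)$ such that, for all large $\kappa$, every algorithm with at most $\kappa^\theta$ queries satisfies
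\[
\E\,\KL(q\|\pi_V)\ge\Bigl(\frac12\log\frac{1+\lambda}{\theta}-\delta'\Bigr)d.
\]
If $\lambda=0$, the best Gaussian has KL divergence $o(d)$, uniformly over the realizations of $V$.
\end{theorem}

We describe the argument here and prove the theorem in Appendix~\ref{app:lb}.

\paragraph{The targets.}
Remove $M\approx\kappa^\lambda$ independent random caps from $B$, each of relative volume slightly below $1/N$. Place a wall of curvature $\kappa$ around the remaining body. The target is then close to uniform on $B$, and each given cap is unlikely to be found.

\paragraph{Where the output can put its mass.}
Entering a cap costs $\kappa^{1-o(1)}$, so a good output enters a typical cap with probability at most $\kappa^{-1-\lambda+o(1)}$. A separation argument shows that this confines it to the sum of two sets. One is a ball of radius about $\sqrt{\theta/(1+\lambda)}$. The other is a multiple of the convex hull of the projected queries.

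\paragraph{From volume to divergence.}
The convex hull has mean width $O(\sqrt{\log N/d})=o(1)$. Hence the sum has volume radius about $\sqrt{\theta/(1+\lambda)}$, and the output loses that factor in each dimension.

\section{Attaining the bound with smoothed triangular flows}\label{sec:ub}

\begin{theorem}\label{thm:upper}
For every $\theta,\delta>0$ there are $C,d_0$ such that, for all $d\ge d_0$ and all $\kappa\ge1$,
\[
\mathsf R\bigl(d,\kappa,\kappa^\theta e^{(\log d)^C}\bigr)\le\Bigl(\frac12\log\Bigl(1+\frac1\theta\Bigr)+\delta\Bigr)d.
\]
\end{theorem}

We obtain this by applying the next theorem to the sublevel sets of $V$, with $L\approx\log\kappa$. A separation oracle either reports that a point lies in $K$ or returns a hyperplane separating it from $K$. Write $S_t:=e^{2t}-1$.

\begin{theorem}\label{thm:body}
For every $t>0$ and $\delta\in(0,1)$ there are $C,d_0$ with the following property. Let $d\ge d_0$ and $L\ge(\log d)^C$, and let a convex body $B\subseteq K\subseteq d^2B$ be given by a separation oracle. Algorithm~\ref{alg:main} makes at most $\exp((1+\delta)L/S_t)$ queries. Its output $q$ is supported in $d^2B$ and has $H(q)\ge\log\vol B$. With probability at least $1-e^{-L}$,
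\[
q(K^c)\le2e^{-L}\qquad\text{and}\qquad H(q)\ge\log\vol K-(t+4\delta)d.
\]
\end{theorem}

All proofs for this section are in Appendix~\ref{app:ub}.

\subsection{Smoothing a triangular flow}

Let $P_tf(x):=\E f(e^{-t}x+\sqrt{1-e^{-2t}}Z)$, with $Z\sim\gamma$, be the Ornstein--Uhlenbeck semigroup. Let $\mathcal T$ be the convex set of Borel maps $T:\R^d\to d^2B$ such that $T_i$ depends only on $\xi_1,\dots,\xi_i$ and is $C^1$ in $\xi_i$, with $\partial_iT_i>0$. Write $\mathcal H(T):=H(T_\#\gamma)$.

\begin{lemma}\label{lem:flow}
The functional $\mathcal H$ is concave on $\mathcal T$. If $T\in\mathcal T$, then $P_tT\in\mathcal T$ and $\mathcal H(P_tT)\ge\mathcal H(T)-td$. Some $T^\star\in\mathcal T$ takes values in $K$ and has $\mathcal H(T^\star)=\log\vol K$.
\end{lemma}

By convexity, $P_tT^\star$ still takes values in $K$. It is also close to a polynomial, which gives a starting point.

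\begin{lemma}\label{lem:warm}
Fix $\delta\in(0,1)$. Let $d$ be large and $L\ge L_*\ge(\log d)^2$. With $L^2\exp(C_\delta L_*\log d)$ queries one can find $T\in\mathcal T$ such that, with probability at least $1-e^{-2L}$,
\[
\mathcal H(T)\ge\log\vol K-\delta d-1,\qquad \gamma\{T\notin(1+1/d)K\}\le e^{-L_*}.
\]
\end{lemma}

Taking $L_*\approx\log\kappa$ would cost $\kappa^{O(\log d)}$ queries, so we use the lemma only with $L_*\le L/(\log d)^2$. It leaves a small unknown set $A$ of latent points that are mapped outside a slight enlargement of $K$. After further smoothing, only points where $P_t\one_A$ is not tiny remain bad. We must learn enough of $A$ to avoid these points.

\subsection{The structure of small noise-stable sets}

Fix $\bar t>0$. In the next two statements, $C_\star$ is a sufficiently large constant depending only on $\bar t$, and
\begin{equation}\label{eq:params}
0<t\le\bar t,\quad 0<\epsilon\le\frac1{C_\star},\quad L\ge1,\quad a:=\epsilon^4L\ge\log\frac{C_\star L}t,\quad
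\Lambda:=\exp\Bigl(\frac{(1+C_\star\epsilon)L}{S_t}\Bigr).
\end{equation}

\begin{theorem}\label{thm:structure}
There is a finite family $\mathcal Q$ of Borel subsets of $\R^d$, depending only on $d$ and the parameters \eqref{eq:params}, such that
\[
\log|\mathcal Q|\le(dL)^{\exp(C_\star/(\epsilon^4t))}
\]
and the following holds. If a Borel set $A$ satisfies $\gamma\{P_t\one_A\ge e^{-a}\}\ge e^{-L}$, then some $Q\in\mathcal Q$ satisfies
\[
\gamma(A\cap Q)\ge e^{-12a}\max\{\gamma(Q),1/\Lambda\}.
\]
\end{theorem}

Thus $A$ is fairly dense in a set that has a short description and that about $\Lambda$ samples can detect. No convexity is assumed.

The proof first builds a measure $\mu\propto e^g\gamma$ that lives near $A$, with $\|\nabla g\|^2\le\Gamma\approx2L/S_t$. We then write a sample from $\mu$ as a normalized sum of many blocks and run one sweep of the Gibbs sampler over them. The sweep preserves $\mu$. Given the old blocks, the new sum is close to a low-degree polynomial in fresh Gaussian noise, and its density relative to $\gamma$ is typically at most about $e^{\Gamma/2}$. The sets $Q$ are level sets of the smoothed densities of these polynomials.

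A weighted set cover, repeated on fresh samples, turns Theorem~\ref{thm:structure} into a learning procedure.

\begin{proposition}\label{prop:cover}
Let $L'\ge1$. With $\Lambda e^{30a}(\log|\mathcal Q|+L')$ membership queries to a Borel set $A$, one can find a set $\widehat A$ such that, with probability at least $1-e^{-L'}$,
\[
\gamma(\widehat A)\le e^{14a}\gamma(A),\qquad \gamma\{P_t\one_{A\setminus\widehat A}\ge e^{-a}\}<e^{-L}.
\]
\end{proposition}

\subsection{The algorithm}

Given $t$ and $\delta$, take $\bar t=\max\{t,2\}$ and a small constant $\epsilon=\epsilon(t,\delta)$. Set
\begin{gather*}
\beta:=28\epsilon^4,\qquad J:=\lceil2\log\log d\rceil,\qquad L_j:=\beta^jL,\qquad s_j:=1+(J-j+1)/d,\\
t_0:=t,\qquad t_j:=\delta(2^{-j}+1/J)\quad(1\le j<J).
\end{gather*}

\begin{algorithm}[h]
\caption{Smoothing with a learned exceptional set}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain $T^{(J)}$ from Lemma~\ref{lem:warm} with $L_*=L_J$, and set $E_J\gets\emptyset$
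\For{$j=J-1,\dots,0$}
\State Let $A_{j+1}:=\{T^{(j+1)}\notin s_{j+1}K\}\setminus E_{j+1}$ \Comment{one query tests membership}
\State Obtain $\widehat A_{j+1}$ from Proposition~\ref{prop:cover} with parameters $(t_j,\epsilon,L_j)$ and $L'=2L$
\State $T^{(j)}\gets P_{t_j}T^{(j+1)}$, \quad $E_j\gets\{P_{t_j}\one_{E_{j+1}\cup\widehat A_{j+1}}\ge d^{-4}\}$
\EndFor
\State Let $q$ be the law of $T^{(0)}(\xi)/s_0$, where $\xi\sim\gamma$ is conditioned on $\xi\notin E_0$
\State \Return the uniform law on $B$ if $\gamma(E_0)>1/2$ or $H(q)<\log\vol B$, and $q$ otherwise
\end{algorithmic}
\end{algorithm}

\paragraph{Interpretation.}
With $N$ queries, an algorithm can overlook $N$ caps of probability about $1/N$ each. Smoothing for time $t$ costs entropy $td$ and reduces their total probability to about $N\cdot N^{-e^{2t}}$. This equals $1/\kappa$ when $t=\frac12\log(1+\log\kappa/\log N)$. Theorem~\ref{thm:structure} shows that no other bad set is substantially harder to handle than a union of caps.

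\section{The price of acceleration in the Gaussian family}\label{sec:gauss}

For an affine map, smoothing simply shrinks the covariance. This suggests the following method. Fix $0<\delta<\theta/4$ and draw $n=\lceil\kappa^{\theta-\delta}\rceil$ independent points $\xi_i\sim\gamma$. Approximately minimize the convex function
\[
\widehat F(m,A):=\frac1n\sum_{i=1}^nV(m+A\xi_i)-\log\det A
\]
over means $m$ and Cholesky factors $A$. Return $\mathcal N(m,\sigma^2AA^\top)$ with $\sigma^2=(\theta-2\delta)/(1+\delta)^2$.

The fitted Gaussian crosses a high wall with probability about $\kappa^{-\theta}$ or less, and shrinking reduces this below $1/\kappa$. Appendix~\ref{app:gauss} gives the details and shows that the expected gap is at most $d\log(1/\sigma)+3\delta d+o(d)$. Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:gauss}.

\section{Conclusion}

For very ill-conditioned targets, acceleration in VI is a trade between queries and entropy, and we have determined its exchange rate. Two problems remain. We do not know whether the optimal rate for arbitrary families can be reached in time polynomial in the number of queries. We also do not know whether the quasi-polynomial factor in Theorem~\ref{thm:upper} can be made polynomial, and our bounds do not match when $\kappa$ is polynomial in $d$.

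\appendix

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}

Fix $\delta\in(0,1/2)$. All asymptotics are as $\kappa\to\infty$. We may assume that the algorithm makes exactly $N=\lfloor\kappa^\theta\rfloor$ queries. Set
\[
M:=\lceil\kappa^\lambda\rceil,\quad R_0:=\sqrt{2(\theta+\delta)\log\kappa},\quad R:=(1+\delta)R_0,\quad b:=\sqrt{2(1+\lambda-\delta)\log\kappa},\quad \sigma:=R/b.
\]
Then $\sigma$ does not depend on $\kappa$, and $\sigma^2\to\theta/(1+\lambda)$ as $\delta\to0$. The bound is trivial if $\theta\ge1+\lambda$, so in proving it we may take $\sigma<1$.

Draw $v_1,\dots,v_M\sim\gamma$ independently. Call $j$ \emph{active} if $\|v_j\|\le2\sqrt d$, and let
\[
K:=B\cap\{x:v_j^\top x\le R+1\text{ for all active }j\}.
\]
Let $e_K:=\frac12\operatorname{dist}(\cdot,K)^2$. Let $e_K^\tau$ be its convolution with a smooth even density supported in $\tau B$, where $\tau:=1/(2\sqrt{d\kappa})$. Since $e_K$ is convex with a $1$-Lipschitz gradient,
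\[
e_K\le e_K^\tau\le e_K+\tau^2/2,\qquad 0\preceq\nabla^2e_K^\tau\preceq I_d;
\]
see \citep[Lemma B.4]{pjc}. Define $V:=\frac12\|x\|^2+(\kappa-1)e_K^\tau$. Because $2\tau B\subseteq K$, we have $V\in\mathcal V_d(\kappa)$. Also $V\le1$ on $K$.

Let $K^j$ and $V^j$ be defined in the same way without constraint $j$. Write $\Pi_K$ for Euclidean projection.

\begin{lemma}\label{lem:local}
If $v_j^\top\Pi_{K^j}x\le R$, then $\Pi_Kx=\Pi_{K^j}x$, and $V=V^j$ in a neighborhood of $x$.
\end{lemma}
\begin{proof}
We may assume that $j$ is active. Projection is nonexpansive, so $\|x'-x\|\le1/(2\sqrt d)$ implies $v_j^\top\Pi_{K^j}x'\le R+1$. Then $\Pi_{K^j}x'\in K$, and so $\Pi_Kx'=\Pi_{K^j}x'$. Since $\tau<1/(2\sqrt d)$, the convolutions agree near $x$.
\end{proof}

\begin{lemma}\label{lem:safe}
For $y_1,\dots,y_N\in B$, let $\mathcal S:=\frac2\delta\operatorname{conv}\{0,y_1,\dots,y_N\}+\frac{R+6}bB$. Uniformly in the points $y_i$, we have $\vol\mathcal S\le(\sigma+o(1))^d\vol B$. Moreover, for large $\kappa$ and every $x\in2B\setminus\mathcal S$,
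\[
\gamma\bigl\{v:\|v\|\le2\sqrt d,\ \max_iv^\top y_i\le R,\ v^\top x\ge R+2\bigr\}\ge p:=\tfrac12e^{-b^2/2-2b}.
\]
\end{lemma}
\begin{proof}
Let $w\sim\gamma$. Urysohn's inequality \citep{pisier} gives
\[
\Bigl(\frac{\vol\mathcal S}{\vol B}\Bigr)^{1/d}\le\frac{\E\sup_{x\in\mathcal S}w^\top x}{\E\|w\|}
\le\frac{2\sqrt{2\log(N+1)}}{\delta\,\E\|w\|}+\frac{R+6}b=\sigma+o(1).
\]
If $x\notin\mathcal S$, separation gives $z\ne0$ with
\[
z^\top x>\frac2\delta\max_i(z^\top y_i)_++\frac{R+6}b\|z\|.
\]
Scale $z$ so that $\max_i(z^\top y_i)_+\le\delta R_0$ and $\|z\|\le b$, with at least one equality. Then $z^\top x\ge\min\{2R_0,R+6\}=R+6$. Consider
\[
\mathcal W:=\{w:\|w\|\le\tfrac32\sqrt d,\ \max_iw^\top y_i\le R_0,\ w^\top x\ge-4,\ w^\top z\le2b\}.
\]
The four conditions fail with probabilities at most $o(1)$, $\kappa^{-\delta}$, $0.03$ and $0.03$, so $\gamma(\mathcal W)\ge1/2$. Since $b=o(\sqrt d)$, every $v\in\mathcal W+z$ has the three required properties. Finally,
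\[
\gamma(\mathcal W+z)=\int_{\mathcal W}e^{-w^\top z-\|z\|^2/2}\,d\gamma(w)\ge p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on $V$, with queries $x_i$ and output $q$. Draw $X\sim q$, and form $\mathcal S$ from the points $y_i:=\Pi_Kx_i$. Let $X^j,y_i^j,\mathcal S^j$ be the same objects for the run on $V^j$, with $K^j$ in place of $K$ and with the same randomness. They are independent of $v_j$. By Lemma~\ref{lem:local} and induction on the queries, the two runs coincide on
\[
\mathcal U_j:=\{\max_iv_j^\top y_i^j\le R\},\qquad \PP(\mathcal U_j^c)\le Ne^{-R^2/2}\le\kappa^{-\delta}.
\]

Say that $x$ \emph{violates} $j$ if $j$ is active and $v_j^\top x\ge R+2$. Let $\mathcal E$ be the event that $\|X\|>2$ or $X$ violates some index. On $\mathcal E$ we have $V(X)\ge(\kappa-1)/(8d)$. Convexity gives $V(x/2)\le V(x)/2$, and hence $\E_{\pi_V}e^{V/2}\le2^d$. By the Gibbs variational inequality,
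\[
\E_qV\le2\KL(q\|\pi_V)+2d\log2.
\]
We may assume that $\E\,\KL(q\|\pi_V)\le d^2$. Markov's inequality then gives $\PP(\mathcal E)\le\kappa^{-1+o(1)}$.

Let $\mathcal C_j$ be the event that $X^j\in2B\setminus\mathcal S^j$ and $X^j$ violates no index other than $j$. It is independent of $v_j$, and
\[
\PP(\mathcal C_j)\ge\PP(X\notin\mathcal S)-\PP(\mathcal E)-\kappa^{-\delta}.
\]
Let $\mathcal D_j:=\mathcal C_j\cap\mathcal U_j\cap\{X^j\text{ violates }j\}$. Lemma~\ref{lem:safe} gives $\PP(\mathcal D_j)\ge p\,\PP(\mathcal C_j)$. On $\mathcal D_j$, the point $X=X^j$ violates $j$ and no other index. Hence the $\mathcal D_j$ are disjoint subsets of $\mathcal E$, and
\[
\kappa^{-1+o(1)}\ge\PP(\mathcal E)\ge Mp\,\bigl(\PP(X\notin\mathcal S)-o(1)\bigr).
\]
Since $Mp\ge\kappa^{-1+\delta-o(1)}$, we conclude that $\E\,q(\mathcal S)=1-o(1)$.

Next, $\E\vol(B\setminus K)\le Me^{-R^2/2}\vol B=o(\vol B)$. So with probability $1-o(1)$ we have $Z_V\ge e^{-1}\vol K\ge\vol B/(2e)$, and then $\pi_V(\mathcal S)\le2e(\sigma+o(1))^d$. Data processing gives
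\[
\KL(q\|\pi_V)\ge q(\mathcal S)\log\frac1{\pi_V(\mathcal S)}-\log2.
\]
Thus $\E\,\KL(q\|\pi_V)\ge(1-o(1))\,d\log(1/\sigma)$. Choosing $\delta$ small proves the bound.

Now let $\lambda=0$, so that $M=1$. Fix $s\in(0,1)$ and put $c:=\min\{1,\theta/8\}$. Let $q_s$ be the centered Gaussian with variance $cs^2/d$ along $v_1$ and variance $s^2/d$ in the orthogonal directions. Then
\[
q_s(K^c)\le e^{-\Omega_s(d)}+e^{-R^2/(8c)}\le2\kappa^{-2}.
\]
Since $V\le1$ on $K$ and $V\le\kappa\|x\|^2/2$ everywhere, Cauchy--Schwarz gives $\E_{q_s}V=O(1)$. Since $\kappa-1\ge d^2$,
\[
Z_V\le\vol B\,\Bigl(1+\int_0^\infty d\,(1+r)^{d-1}e^{-d^2r^2/2}\,\mathrm dr\Bigr)\le6\vol B\le6(2\pi e/d)^{d/2}.
\]
Therefore $\KL(q_s\|\pi_V)\le d\log(1/s)+O(1)$. As $s<1$ is arbitrary, the last claim follows.
\end{proof}

\section{Proofs for Section~\ref{sec:ub}}\label{app:ub}

We use standard properties of $P_t$ \citep{bgl}. It is self-adjoint on $L^2(\gamma)$ and multiplies the Hermite component of degree $j$ by $e^{-jt}$. If $f_{\le k}$ denotes projection onto degrees at most $k$, then $\E\|f-f_{\le k}\|^2\le\E\|\nabla f\|_F^2/k$. For bounded $f$,
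\begin{equation}\label{eq:grad}
\nabla P_tf(x)=S_t^{-1/2}\,\E\bigl[f(e^{-t}x+\sqrt{1-e^{-2t}}Z)\,Z\bigr].
\end{equation}
If $0\le f\le1$, then $S_t^{1/2}\nabla\log P_tf(x)$ is the mean of a law $\nu\le\gamma/P_tf(x)$. Its squared norm is at most $2\KL(\nu\|\gamma)\le-2\log P_tf(x)$. Consequently, for $u>0$,
\begin{equation}\label{eq:lip}
\max\{\log P_tf,-u\}\ \text{ is }\sqrt{2u/S_t}\text{-Lipschitz}.
\end{equation}

\subsection{Triangular flows}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Changing variables one coordinate at a time gives
\[
\mathcal H(T)=H(\gamma)+\sum_i\E\log\partial_iT_i.
\]
This is well defined in $[-\infty,\infty)$ because $\E\,\partial_iT_i=\E[\xi_iT_i]<\infty$. It is concave in $T$. The map $P_tT$ is smooth and triangular, with values in $d^2B$. By \eqref{eq:grad} and integration by parts, $\partial_iP_tT_i=e^{-t}P_t\partial_iT_i>0$. Jensen's inequality and invariance of $\gamma$ now give the entropy bound.

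Let $T^\star$ be the Knothe map from $\gamma$ to the uniform law on $K$. Its $i$th coordinate is the increasing map from $\mathcal N(0,1)$ to the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$. That law has a log-concave density, which is positive and continuous inside its support. Hence $T^\star\in\mathcal T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Put $k:=\lceil2L_*/\delta\rceil$, $D:=\binom{d+k}k\le(d+1)^k$ and $\Delta:=d^2e^{-2L_*}$. Write $p(T):=\gamma\{T\notin(1+1/d)K\}$. Every $T\in\mathcal T$ satisfies $\|P_\delta T-(P_\delta T)_{\le k}\|_{L^2(\gamma)}\le\Delta$.

Suppose first that we know a number $h\in[\log\vol K-1,\log\vol K]$. Let $\mathcal C$ be the closure of $\{(P_\delta T)_{\le k}:T\in\mathcal T,\ \mathcal H(T)\ge h\}$ in $L^2(\gamma)$. This is a known convex set of diameter at most $2d^2$, and it contains $f^\star:=(P_\delta T^\star)_{\le k}$. For $f\in\mathcal C$, choose $T_f\in\mathcal T$ from a fixed countable list so that $\mathcal H(T_f)\ge h-\delta d$ and $\|T_f-f\|_{L^2(\gamma)}\le2\Delta$.

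Run projected online gradient descent \citep{zinkevich} on $\mathcal C$ for $n:=\lceil De^{4L_*}\rceil$ steps. At the iterate $f_i$, draw $\xi_i\sim\gamma$ and query $T_{f_i}(\xi_i)/(1+1/d)$. If this point is in $K$, put $u_i=0$. Otherwise let $u_i$ be the outward unit normal returned by the oracle. Since $B\subseteq K$, in that case
\[
\langle u_i,T_{f_i}(\xi_i)-y\rangle\ge1/d\qquad\text{for all }y\in K.
\]
Use the linear loss $f\mapsto\langle u_i,f(\xi_i)\rangle$. In an orthonormal Hermite basis, its gradient has expected squared norm at most $D$. With step size $2d^2/\sqrt{Dn}$, the usual telescoping of $\|f_i-f^\star\|^2$ gives
\[
\frac1n\sum_i\E\langle u_i,f_i(\xi_i)-f^\star(\xi_i)\rangle\le2d^2\sqrt{D/n}\le2\Delta.
\]
Since $P_\delta T^\star$ takes values in $K$, the $i$th term is at least $\E\,p(T_{f_i})/d-3\Delta$. A uniformly random iterate therefore has $\E\,p(T_f)\le5d\Delta\le e^{-L_*}/8$. With probability at least $1/2$ it has $p(T_f)\le e^{-L_*}/4$.

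Repeat this $\lceil4L\rceil$ times for each $h\in\log\vol B+\{0,1,\dots,\lfloor2d\log d\rfloor\}$. Test every candidate on $CLe^{L_*}$ fresh samples, and accept it if its empirical value of $p$ is at most $e^{-L_*}/2$. Return an accepted candidate of largest entropy, or any candidate if none is accepted. By Chernoff bounds, the following hold together with probability at least $1-e^{-2L}$: the correct $h$ produces a candidate with $p\le e^{-L_*}/4$, that candidate is accepted, and no candidate with $p>e^{-L_*}$ is accepted.
\end{proof}

\subsection{The structure theorem}

For $\zeta=(\zeta_1,\dots,\zeta_m)\in(\R^d)^m$, write $\bar\zeta:=m^{-1/2}\sum_i\zeta_i$. The next lemma is the Gibbs sweep described in Section~\ref{sec:ub}.

\begin{lemma}\label{lem:sweep}
Let $\ell\ge1$, and let $g$ be smooth with
\[
\|\nabla g\|^2\le\Gamma,\qquad\|\nabla^2g\|_{\mathrm{op}}\le\ell,\qquad\|\nabla^2g\|_F^2\le\ell\Gamma.
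\]
Let $\mu\propto e^g\gamma$, and suppose that $\mu(A^+)\ge7/8$. Put $m:=\lceil64\ell^2(d+\Gamma)\rceil$ and let $\zeta\sim\gamma^{\otimes m}$. There are a map $D:(\R^d)^m\to\R^d$ and an event $\mathcal E$ of probability at least $1/2$ such that, with $Y:=\bar\zeta+D(\zeta)$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|D\|^2\le\Gamma$ and $\|\nabla D\|_F^2\le e^{2\ell}\ell\Gamma$ everywhere;
\item $Y\in A^+$ on $\mathcal E$;
\item $\PP(\mathcal E,\,Y\in\cdot)\le e^{\Gamma/2+2\sqrt\Gamma}\gamma(\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=(y_1,\dots,y_m)$ have law proportional to $e^{g(\bar y)}\gamma^{\otimes m}$, so that $\bar y\sim\mu$. We replace the blocks $y_i$ by new blocks $y_i'$ in order. At step $i$, put
\[
W_i:=m^{-1/2}\Bigl(\sum_{j<i}y_j'+\sum_{j>i}y_j\Bigr).
\]
The exact Gibbs update draws $y_i'$ from $\nu_i(dz)\propto e^{g(W_i+z/\sqrt m)}\gamma(dz)$ and preserves the law of $y$. We use instead
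\[
y_i':=\zeta_i+\alpha_i,\qquad \alpha_i:=m^{-1/2}\nabla g(W_i).
\]
The measure $\nu_i$ is $\frac12$-strongly log-concave. Its logarithmic Sobolev inequality \citep{bgl} gives
\[
\KL(\mathcal N(\alpha_i,I_d)\|\nu_i)\le\frac1m\E_{z\sim\mathcal N(\alpha_i,I_d)}\|\nabla g(W_i+z/\sqrt m)-\nabla g(W_i)\|^2\le\frac{\ell^2(d+\Gamma)}{m^2}.
\]
By the chain rule and Pinsker's inequality, the two sweeps are within total variation distance $1/8$. Hence $\PP(\bar y'\in A^+)\ge3/4$. Fix a starting point $y$ for which the conditional probability is at least $3/4$. Then $\bar y'=\bar\zeta+D(\zeta)$, where
\[
D:=\frac1m\sum_i\nabla g(W_i).
\]

Differentiating $W_i$ with respect to $\zeta$ gives $\|\nabla W_i\|_{\mathrm{op}}\le1+\frac\ell m\sum_{j<i}\|\nabla W_j\|_{\mathrm{op}}$. By induction, $\|\nabla W_i\|_{\mathrm{op}}\le e^\ell$. Together with the bounds on $\nabla g$ and $\|\nabla^2g\|_F$, this proves (i).

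Each $\alpha_i$ is a function of $y_1',\dots,y_{i-1}'$. So the density of $y'$ relative to $\gamma^{\otimes m}$, evaluated at $y'$, is
\[
\exp\Bigl(\sum_i\langle\alpha_i,\zeta_i\rangle+\frac12\sum_i\|\alpha_i\|^2\Bigr),\qquad \sum_i\|\alpha_i\|^2\le\Gamma.
\]
The first sum is a martingale of variance at most $\Gamma$. It exceeds $2\sqrt\Gamma$ with probability at most $1/4$. Let $\mathcal E$ be the event that it does not and that $Y\in A^+$. On $\mathcal E$ the density is at most $e^{\Gamma/2+2\sqrt\Gamma}$. The map $y'\mapsto\bar y'$ sends $\gamma^{\otimes m}$ to $\gamma$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Here $C$ denotes constants that depend only on $\bar t$, and $C_\star$ is chosen larger than all of them. By \eqref{eq:params} we may assume $a\ge4$, and hence $L\ge\epsilon^{-4}$. Set
\[
t_1:=(1-\epsilon^2)t,\quad t_2:=\epsilon^2t,\quad t_3:=\epsilon^4t,\quad s:=t_2+t_3,\quad \ell:=2/t_3\ge1.
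\]

\emph{Step 1: a regular measure near $A$.}
Choose $G\subseteq\{P_t\one_A\ge e^{-a}\}$ with $\gamma(G)=e^{-L}$. Let $h:=e^LP_{t_1}\one_G$, so that $\int h\,d\gamma=1$. Define
\[
g_1:=\log\max\{h,1\},\qquad g_2:=\log\max\{P_{t_2}\one_A,e^{-5a}\},\qquad g_0:=g_1+g_2.
\]
By self-adjointness,
\[
\int e^{g_0}d\gamma\ge e^L\int_GP_t\one_A\,d\gamma\ge e^{-a}.
\]
By \eqref{eq:lip}, the bounded function $g_0$ has Lipschitz constant at most $\sqrt{2L/S_{t_1}}+\sqrt{10a/S_{t_2}}$. We have $S_{t_1}\ge(1-C\epsilon^2)S_t$ and $S_{t_2}\ge\epsilon^2S_t/C$. So this constant is at most $\sqrt\Gamma$, where
\[
\Gamma:=(1+C\epsilon)\frac{2L}{S_t}\le\frac{2L}t=\ell a.
\]
Apply the regularization of Lasry and Lions \citep{ll}:
\[
\tilde g(x):=\sup_y\inf_z\Bigl\{g_0(z)+\frac\ell4\|y-z\|^2-\frac\ell2\|x-y\|^2\Bigr\}.
\]
Their theorem states that $\tilde g$ is differentiable with an $\ell$-Lipschitz gradient. It is also $\sqrt\Gamma$-Lipschitz, because the operation is monotone and commutes with translations and with adding constants. Taking $z=x$, and then $y=x$, shows that $g_0\ge\tilde g\ge g_0-\Gamma/\ell\ge g_0-a$.

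Let $g:=P_{t_3}\tilde g$. Then $\|\nabla g\|^2\le\Gamma$ and $\|\nabla^2g\|_{\mathrm{op}}\le\ell$. Apply \eqref{eq:grad} to each coordinate of $\nabla\tilde g$ and use Bessel's inequality. This gives $\|\nabla^2g\|_F^2\le\Gamma/S_{t_3}\le\ell\Gamma$.

Let $\tilde\mu\propto e^{\tilde g}\gamma$. Jensen's inequality and integration by parts give
\[
\log\frac{\int e^gd\gamma}{\int e^{\tilde g}d\gamma}\ge\E_{\tilde\mu}[g-\tilde g]
=-\int_0^{t_3}\E_{\tilde\mu}\langle\nabla\tilde g,\nabla P_r\tilde g\rangle\,dr\ge-t_3\Gamma\ge-2a.
\]
Thus $\int e^gd\gamma\ge e^{-4a}$. In the other direction, Jensen's inequality applied separately to $g_1$ and $g_2$ gives
\[
e^g\le e^{P_{t_3}g_1}e^{P_{t_3}g_2}\le(P_{t_3}h+1)(P_s\one_A+e^{-5a}).
\]
Put $A^+:=\{P_s\one_A\ge e^{-5a}\}$. The integral of $e^g$ outside $A^+$ is at most $4e^{-5a}$. So $\mu\propto e^g\gamma$ satisfies $\mu(A^+)\ge1-4e^{-a}\ge7/8$. Take $m,D,Y,\mathcal E$ from Lemma~\ref{lem:sweep}. Since $2\sqrt\Gamma\le\epsilon\Gamma+1/\epsilon$ and $1/\epsilon\le C\epsilon L/S_t$, the factor in (iii) is at most $\Lambda$.

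\emph{Step 2: a finite list of polynomials.}
Let $k:=\lceil4\ell^3e^{2\ell}\rceil$. By (i), $\E\|D-D_{\le k}\|^2\le a/(4\ell)$ and $\E\|D_{\le k}\|^2\le\ell a$. Consider the $L^2$ ball of radius $\sqrt{\ell a}$ in the space of polynomial maps $(\R^d)^m\to\R^d$ of degree at most $k$. It has a $\sqrt{a/(4\ell)}$-net $\mathcal P$ with
\[
\log|\mathcal P|\le d(md+1)^k\log(1+4\ell).
\]
This net does not depend on $A$. Some $p\in\mathcal P$ has $\E\|D-p\|^2\le a/\ell$. Put $\tilde Y:=\bar\zeta+p(\zeta)$. Since $S_s\ge4/\ell$, Markov's inequality shows that
\[
\mathcal E':=\mathcal E\cap\{\|Y-\tilde Y\|^2\le aS_s\}
\]
has probability at least $1/4$.

\emph{Step 3: overlap with $A$.}
Let $\varphi_y$ be the density of $\mathcal N(e^{-s}y,(1-e^{-2s})I_d)$ relative to $\gamma$. It satisfies
\[
\int_A\varphi_y\,d\gamma=P_s\one_A(y),\qquad \int\varphi_y(z)\,d\gamma(y)=1,\qquad \int\frac{\varphi_y^2}{\varphi_{y'}}\,d\gamma=e^{\|y-y'\|^2/S_s}.
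\]
On $\mathcal E'$, Cauchy--Schwarz gives
\[
e^{-10a}\le\Bigl(\int_A\varphi_Yd\gamma\Bigr)^2
\le\int_A\min\{\varphi_Y,\varphi_{\tilde Y}\}\,d\gamma\cdot\int\Bigl(\varphi_Y+\frac{\varphi_Y^2}{\varphi_{\tilde Y}}\Bigr)d\gamma
\le2e^a\int_A\min\{\varphi_Y,\varphi_{\tilde Y}\}\,d\gamma.
\]
Let $f_p:=\E\,\varphi_{\tilde Y}$. This is a probability density relative to $\gamma$, determined by $p$. The function $\E[\one_{\mathcal E'}\min\{\varphi_Y,\varphi_{\tilde Y}\}]$ is at most $f_p$, and by (iii) it is at most $\Lambda$. Therefore
\begin{equation}\label{eq:overlap}
\int_A\min\{f_p,\Lambda\}\,d\gamma\ge\omega:=e^{-11a}/8.
\end{equation}

\emph{Step 4: level sets.}
Let $\mathcal L$ consist of the numbers $2^{j-1}\omega\le\Lambda$ with $j=0,1,\dots$. Since $\Lambda\le e^{L/t}$, we have $16|\mathcal L|\le CL/t\le e^a$. Define
\[
\mathcal Q:=\bigl\{\{f_p>u\}:p\in\mathcal P,\ u\in\mathcal L\bigr\}.
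\]
As $m\le130\ell^3dL$, this family has the stated size. Pointwise,
\[
\min\{f_p,\Lambda\}\le\omega/2+\sum_{u\in\mathcal L}u\one_{\{f_p>u\}}.
\]
By \eqref{eq:overlap}, some $Q=\{f_p>u\}$ has $u\,\gamma(A\cap Q)\ge\omega/(2|\mathcal L|)\ge e^{-12a}$. Both $\gamma(Q)$ and $1/\Lambda$ are at most $1/u$, which completes the proof.
\end{proof}

\subsection{Learning the exceptional set}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
For $Q\in\mathcal Q$, put $c(Q):=\max\{\gamma(Q),1/\Lambda\}$. For $\mathcal F\subseteq\mathcal Q$, let $c(\mathcal F)$ be the sum of these costs and $U(\mathcal F)$ the union of the sets. Put $\chi:=e^{-14a}$ and $r:=\lceil\log_2(\Lambda/\chi)\rceil$. By \eqref{eq:params}, $7r\le e^a$.

Start from $A_1:=A$. In round $i=1,\dots,r$, let $\hat\gamma_i$ be the empirical measure of
\[
n:=\lceil C\Lambda\chi^{-2}(\log|\mathcal Q|+L'+\log r)\rceil
\]
fresh samples from $\gamma$, and query each of them. Choose $\mathcal F_i\subseteq\mathcal Q$ to maximize
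\[
\hat\gamma_i(A_i\cap U(\mathcal F))-6i\chi\,c(\mathcal F),
\]
and set $A_{i+1}:=A_i\setminus U(\mathcal F_i)$. Return $\widehat A:=\bigcup_iU(\mathcal F_i)$. The number of queries is $rn$, which is within the stated bound.

Condition on the rounds before $i$. If $|\mathcal F|=j$, then $c(\mathcal F)\ge\max\{j/\Lambda,\gamma(U(\mathcal F))\}$. By Bernstein's inequality, the estimate
\begin{equation}\label{eq:unif}
|(\hat\gamma_i-\gamma)(A_i\cap U(\mathcal F))|\le\chi\,c(\mathcal F)
\end{equation}
fails with probability at most $2\exp(-n\chi^2j/(3\Lambda))$. There are at most $|\mathcal Q|^j$ such families. So \eqref{eq:unif} holds for all $i$ and $\mathcal F$ with probability at least $1-e^{-L'}$. We work on this event.

Comparing $\mathcal F_i$ with the empty family gives
\begin{equation}\label{eq:cmp1}
\gamma(A_i\cap U(\mathcal F_i))\ge(6i-1)\chi\,c(\mathcal F_i).
\end{equation}
Comparing it with $\mathcal F_i\cup\mathcal F$ gives, for every $\mathcal F$,
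\begin{equation}\label{eq:cmp2}
\gamma(A_{i+1}\cap U(\mathcal F))\le(6i+1)\chi\,c(\mathcal F)+2\chi\,c(\mathcal F_i).
\end{equation}
Take $\mathcal F=\mathcal F_{i+1}$ in \eqref{eq:cmp2} and use \eqref{eq:cmp1} for round $i+1$. This yields $c(\mathcal F_{i+1})\le c(\mathcal F_i)/2$. Also $c(\mathcal F_1)\le\gamma(A)/(5\chi)$. Summing gives $\gamma(\widehat A)\le\gamma(A)/\chi$.

Moreover $c(\mathcal F_r)<1/\Lambda$, so $\mathcal F_r$ is empty. Now \eqref{eq:cmp2} shows that every $Q\in\mathcal Q$ satisfies
\[
\gamma((A\setminus\widehat A)\cap Q)\le7r\chi\,c(Q)<e^{-12a}c(Q).
\]
The second claim follows from Theorem~\ref{thm:structure} applied to $A\setminus\widehat A$.
\end{proof}

\subsection{Convex bodies and log-concave targets}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
We choose $\epsilon$ first, with $\beta\le1/4$, then $C$, and then $d_0$. We have $L_J\le L/(\log d)^2$. For large $C$ we also have $L_J\ge\sqrt L\ge(\log d)^3$. Hence \eqref{eq:params} holds at every stage, and $a_j:=\epsilon^4L_j$ satisfies $e^{-a_j}\le d^{-4}$.

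\emph{Queries.}
Lemma~\ref{lem:warm} costs $L^2e^{C_\delta L/\log d}=e^{o(L)}$, where $o(\cdot)$ refers to $d\to\infty$. Since $1/t_j=O(J)$, each family $\mathcal Q$ has $\log\log|\mathcal Q|\le(\log d)^{C'}\log(dL)$, with $C'$ depending only on $t,\delta,\epsilon$. This is $o(L)$ when $C$ is large. For $j\ge1$,
\[
L_j/S_{t_j}\le(2\beta)^jL/(2\delta)\le\beta L/\delta.
\]
So the logarithm of the total number of queries is at most
\[
(1+C_\star\epsilon)\max\{1/S_t,\beta/\delta\}L+30\epsilon^4L+o(L).
\]
For small $\epsilon$, this is at most $(1+\delta)L/S_t$.

\emph{Probability of leaving $K$.}
All subroutines succeed with probability at least $1-(J+1)e^{-2L}\ge1-e^{-L}$. Assume that they do. We show by downward induction that $A_j=\{T^{(j)}\notin s_jK\}\setminus E_j$ has $\gamma(A_j)\le e^{-L_j}$. For $j=J$ this is Lemma~\ref{lem:warm}.

Suppose $\xi\notin E_j$ and $P_{t_j}\one_{A_{j+1}\setminus\widehat A_{j+1}}(\xi)<e^{-a_j}$. Then $T^{(j)}(\xi)$ is an average of points of $d^2B\subseteq d^2K$, of which a fraction at most $2d^{-4}$ lies outside $s_{j+1}K$. By convexity,
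\[
T^{(j)}(\xi)\in(s_{j+1}+2d^{-2})K\subseteq s_jK.
\]
Proposition~\ref{prop:cover} now gives $\gamma(A_j)\le e^{-L_j}$. It also gives $\gamma(\widehat A_{j+1})\le e^{14a_j-L_{j+1}}=e^{-L_{j+1}/2}$. By Markov's inequality, $\gamma(E_j)\le d^4(\gamma(E_{j+1})+e^{-L_J/2})$. Hence
\[
p:=\gamma(E_0)\le(2d^4)^Je^{-L_J/2}\le d^{-2},\qquad q(K^c)=\frac{\gamma(A_0)}{1-p}\le2e^{-L}.
\]

\emph{Entropy.}
Since $\sum_jt_j\le t+2\delta$, Lemmas~\ref{lem:flow} and~\ref{lem:warm} give
\[
\mathcal H(T^{(0)})\ge\log\vol K-(t+3\delta)d-1.
\]
Let $q'$ be the law of $T^{(0)}(\xi)$ given $\xi\notin E_0$, and let $H_{\max}:=\log\vol(d^2B)$. The entropy of a two-component mixture satisfies
\[
\mathcal H(T^{(0)})\le(1-p)H(q')+pH_{\max}+\log2.
\]
As $H_{\max}-\mathcal H(T^{(0)})=O(d\log d)$, it follows that $H(q')\ge\mathcal H(T^{(0)})-1$. Division by $s_0$ costs $d\log s_0\le J+1=o(d)$, which proves the entropy bound. If the last line of the algorithm replaces $q$ by the uniform law on $B\subseteq K$, both bounds remain true.
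\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove the bound with $6\delta$ in place of $\delta$, for $\delta<1$. Let $K_u:=\{V\le u\}$, so that $Z_V=\int_0^\infty e^{-u}\vol K_u\,du$. For $u\ge2d$, convexity gives
\[
\vol K_u\le(u/2d)^d\vol K_{2d}\le e^{(u-2d)/2}\vol K_{2d}.
\]
Splitting the integral at the integers up to $2d$ gives
\begin{equation}\label{eq:level}
Z_V\le8d\max_{u\in\{1,\dots,2d\}}e^{-u}\vol K_u.
\end{equation}

Fix $u\in\{1,\dots,2d\}$. A first-order query is a separation oracle for $K_u$, and $\sqrt{2u/\kappa}\,B\subseteq K_u\subseteq\sqrt{2u}\,B$. With $\operatorname{poly}(d,\log(2\kappa))$ queries, the shallow-cut ellipsoid method finds an ellipsoid inside $K_u$ whose dilation by $\sqrt d(d+1)\le d^2$ about its center contains $K_u$ \citep[Section 4.6]{gls}. On the dilation by $d^2$ we have $V\le\kappa u(d^2+1)^2\le\kappa d^6$.

Apply Theorem~\ref{thm:body} in the affine coordinates of this ellipsoid, with
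\[
S_t=(1+2\delta)/\theta,\qquad L=\log\kappa+(\log d)^C,\qquad C\ge2.
\]
Then $t\le\frac12\log(1+1/\theta)+\delta$. Call the output $q_u$, in the original coordinates. Return the $q_u$ that minimizes the known quantity $u-H(q_u)$. For large $d$, the total number of queries is at most $e^{\theta L}\le\kappa^\theta\exp((\log d)^{C+1})$.

If all $2d$ runs succeed, then $\E_{q_u}V\le u+2e^{-L}\kappa d^6\le u+1$ for every $u$. By \eqref{eq:level},
\[
\KL(q\|\pi_V)\le\min_u\{u-H(q_u)\}+1+\log Z_V\le(t+4\delta)d+\log(8d)+1.
\]
In every case, $H(q)\ge\log\vol K_1-2d\log d$ and $Z_V\le8d(2d)^d\vol K_1$. Hence $\KL(q\|\pi_V)\le2\kappa d^6$ always. Failure has probability at most $2de^{-L}$, so it adds $o(1)$ to the expectation.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}\label{app:gauss}

Write $F(m,A):=\E V(m+A\xi)-\log\det A$, which differs from $F_V$ by a constant. Let $\widehat E(m,A)$ be the empirical average in $\widehat F$. The optimal Gaussian $q_\star$ satisfies $\E_{q_\star}\nabla V=0$ and $\E_{q_\star}\nabla^2V=\Sigma_\star^{-1}$. By Stein's identity, $\E_{q_\star}\langle\nabla V(X),X\rangle=d$. Since $\langle\nabla V(x),x\rangle\ge\max\{V(x),\|x\|^2\}$, we obtain
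\[
\E_{q_\star}V\le d,\qquad (m_\star,A_\star)\in\Theta:=\{\|m\|^2+\|A\|_F^2\le d\}.
\]
Also $\kappa^{-1}I_d\preceq\Sigma_\star\preceq I_d$, so the diagonal entries of $A_\star$ are at least $\kappa^{-1/2}$.

\paragraph{Fitting.}
If $\max_i\|\xi_i\|^2>\kappa$, return $\gamma$. Otherwise $\widehat F$ has oscillation at most $\kappa^3$ on $\Theta\cap\{A_{ii}\ge\kappa^{-1/2}\text{ for all }i\}$. The ellipsoid method \citep{gls} minimizes it there to accuracy $1$ with $\operatorname{poly}(d,\log\kappa)$ evaluations.

While $\widehat E>2d$, replace $(m,A)$ by $(m/2,A/2)$. Each replacement at least halves $\widehat E$ and adds $d\log2$ to the entropy term, so it decreases $\widehat F$. There are $O(\log\kappa)$ replacements. In total we use $n\operatorname{poly}(d,\log\kappa)\le\kappa^\theta$ queries and obtain $(m,A)\in\Theta$ with
\[
\widehat E(m,A)\le2d,\qquad \widehat F(m,A)\le\widehat F(m_\star,A_\star)+1.
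\]
Since $A_{ii}\ge\kappa^{-O(1)}$, the gap of the output is always at most $\kappa d$.

\paragraph{Generalization.}
Let $U:=\kappa^{\theta-2\delta}$ and $V_U:=\min\{V,U\}$. Fix a point of $\Theta$, and let $z$ be the mean of $V_U$ under the corresponding Gaussian. Its second moment is at most $Uz$. By the lower-tail inequality for nonnegative variables, the empirical mean is below $(1-\delta)z-1$ with probability at most
\[
\exp\bigl(-n(\delta z+1)^2/(2Uz)\bigr)\le\exp(-2\delta\kappa^\delta).
\]
The function $V_U$ is $\sqrt{2\kappa U}$-Lipschitz because $\|\nabla V\|^2\le2\kappa V$. Take a union bound over a $\kappa^{-2}$-net of $\Theta$, which has size $\exp(O(d^2\log\kappa))$. With probability at least $1-\kappa^{-2}$, the fitting step is carried out and $X:=m+A\xi$ satisfies $(1-\delta)\E V_U(X)\le\widehat E(m,A)+2$. On this event,
\begin{equation}\label{eq:gen}
\E V_U(X)\le3d,\qquad \E V_U(X)\le\widehat E(m,A)+3\delta d+2.
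\end{equation}

\paragraph{Shrinking.}
Let $X_\sigma:=m+\sigma A\xi$. The convex set $\Omega:=\{\xi:V(m+A\xi)\le U\}$ has $\gamma(\Omega^c)\le3d/U$. Let $\Phi$ be the standard normal distribution function. The Landau--Shepp inequality \citep{ls} states that a convex set with $\gamma(\Omega)\ge\Phi(r)$, $r>0$, has $\gamma(\Omega/\sigma)\ge\Phi(r/\sigma)$ for $0<\sigma\le1$. Hence
\[
\PP(V(X_\sigma)>U)\le\kappa^{-(1+\delta)^2+o(1)}.
\]
Since $V\le\kappa\|x\|^2/2$, H\"older's inequality gives
\[
\E V(X_\sigma)-\E V_U(X_\sigma)\le C_\delta\,\kappa d\,\kappa^{-1-\delta+o(1)}=o(1).
\]
On $\Omega$ we have $V_U(X_\sigma)\le\sigma V(X)+(1-\sigma)V(m)$. Off $\Omega$ we have $V_U(X_\sigma)\le U=V_U(X)$. Jensen's inequality on the symmetric set $\Omega\cap(-\Omega)$ gives
\[
(1-6d/U)V(m)\le\E[V(X)\one_\Omega]\le3d,
\]
so $V(m)\le\E[V(X)\one_\Omega]+o(1)$. Together these bounds give $\E V(X_\sigma)\le\E V_U(X)+o(1)$. By \eqref{eq:gen},
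\[
F(m,\sigma A)\le\widehat F(m_\star,A_\star)+d\log(1/\sigma)+3\delta d+4.
\]
The variable $\widehat F(m_\star,A_\star)-F(m_\star,A_\star)$ has mean zero and is at least $-d$. The failure event has probability at most $\kappa^{-2}$. So the expected gap is at most $d\log(1/\sigma)+3\delta d+5$, as claimed. \qed

\begin{thebibliography}{99}\small
\bibitem{blei} D. Blei, A. Kucukelbir and J. McAuliffe. Variational inference: a review for statisticians. \emph{J. Amer. Statist. Assoc.}, 2017.
\bibitem{pjc} J. R. Park, U. Jang and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
\bibitem{rezende} D. Rezende and S. Mohamed. Variational inference with normalizing flows. \emph{ICML}, 2015.
\bibitem{lambert} M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. \emph{NeurIPS}, 2022.
\bibitem{diao} M. Diao, K. Balasubramanian, S. Chewi and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures--Wasserstein space. \emph{ICML}, 2023.
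\bibitem{domke} J. Domke, G. Garrigos and R. Gower. Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}, 2023.
\bibitem{kim} K. Kim, Q. Fu, Y.-A. Ma, J. Gardner and T. Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures--Wasserstein to parameter space. arXiv:2602.18718, 2026.
\bibitem{jiang} Y. Jiang, S. Chewi and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849, 2023.
\bibitem{radial} L. Ghafourpour, S. Chewi, A. Figalli and A.-A. Pooladian. Variational inference via radial transport. arXiv:2602.17525, 2026.
\bibitem{moselhy} T. El Moselhy and Y. Marzouk. Bayesian inference with optimal maps. \emph{J. Comput. Phys.}, 2012.
\bibitem{westermann} J. Westermann and J. Zech. Measure transport via polynomial density surrogates. arXiv:2311.04172, 2023.
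\bibitem{elekes} G. Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.}, 1986.
\bibitem{barany} I. B\'ar\'any and Z. F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 1987.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
\bibitem{knothe} H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 1957.
\bibitem{mccann} R. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 1997.
\bibitem{kos} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem{bk} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
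\bibitem{friedgut} E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem, with an appendix by J. Bourgain. \emph{J. Amer. Math. Soc.}, 1999.
\bibitem{hatami} H. Hatami. A structure theorem for Boolean functions with small total influences. \emph{Ann. of Math.}, 2012.
\bibitem{mn} E. Mossel and J. Neeman. Noise stability and correlation with half spaces. arXiv:1603.01799, 2016.
\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
\bibitem{austin} T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.
\bibitem{els} R. Eldan, J. Lehec and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. arXiv:1903.04522, 2019.
\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
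\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 1986.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{ls} H. Landau and L. Shepp. On the supremum of a Gaussian process. \emph{Sankhy\=a Ser. A}, 1970.
\end{thebibliography}

\end{document}
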